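# Absence of two-scale localization in a random-matrix model of a disordered waveguide in a weak magnetic field

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moments of the transmittances $T_{mn}$, $T_n$, and $T$ of a long $N$-mode waveguide are studied in an isotropic random-matrix model that interpolates between preserved and broken time-reversal symmetry. Throughout the crossover, the mean transmittance and the amplitude correlator of the eigenmodes are proven to decay faster than for fully broken symmetry, with bounds uniform in $N$. Their decay rate returns to its zero-field value as the magnetic field $B\to0$. This excludes, in this model, the two-scale localization predicted by Kolesnikov and Efetov. The leading weak-field shift of the decay rate of the $a$-th moment is computed, including its coefficient. It is proportional to $B^2\ln^2|B|$ for $a\ge\frac12$ and any $N\ge2$, and to $|B|^{1+2a}$ for $0<a<\frac12$ in the thick-waveguide limit.

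PACS numbers: 42.25.Dd, 72.15.Rn, 73.20.Fz, 78.20.Ls

---

It has been known since 1983 that the localization length of a thick disordered wire doubles when time-reversal symmetry is broken [1,2], and the effect has since been measured [3]. For a waveguide with $N$ modes and transmission matrix $t$, localization shows up in three transmittances,
$$T_{mn}=|t_{mn}|^2,\qquad T_n=\sum_mT_{mn},\qquad T=\sum_nT_n. \tag{1}$$
Van Langen, Brouwer, and Beenakker [4] computed the distributions of the first two at all lengths for fully broken symmetry ($\beta=2$). They obtained a lognormal limit both in that case and for preserved symmetry ($\beta=1$). We measure the length $L$ in units of $Nl$, with $l$ the mean free path. A lognormal law cut off at $T\simeq1$ then corresponds to a decay of $\langle T^a\rangle$ at the rate
$$\kappa(a)=\frac2\beta\,a(1-a)\quad(a<\tfrac12),\qquad \kappa(a)=\frac1{2\beta}\quad(a\ge\tfrac12). \tag{2}$$

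How the two cases are connected in a weak magnetic field has been controversial. Interpolation formulas and approximate theories give a gradual crossover [5–7]. Kolesnikov and Efetov [8] concluded instead, from the supersymmetric $\sigma$ model, that the far tail of the averaged density correlator decays at the $\beta=2$ rate in an *arbitrarily weak* field. Simulations of transmission [9] and of wave packets [10] found no such second scale. It was suggested that the effect might reside in rare realizations, or in the eigenmodes but not in the transmittance [8,9], and a simulation of finite size cannot fully exclude an asymptotic tail. Recent exact results, such as Refs. [11,12], concern a single symmetry class.

In this paper we decide the question for an isotropic random-matrix model of the crossover, for transmittances as well as eigenmodes. There is no second scale, but the decay rates are singular at zero field, with an exponent that depends on the order of the moment. The mechanism resembles the one found by Derrida and Hilhorst for the Lyapunov exponent of certain $2\times2$ matrices [13]. We assume a lossless quasi-one-dimensional waveguide. We do not derive the model from a microscopic wave equation or from the $\sigma$ model.

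The $2N\times2N$ transfer matrix obeys the Stratonovich equation
$$dM=\begin{pmatrix}0&d\mathsf B\\ d\mathsf B^\dagger&0\end{pmatrix}\circ M,\qquad
\langle d\mathsf B_{ij}\,d\bar{\mathsf B}_{kl}\rangle=\big[\delta_{ik}\delta_{jl}+(1-\varepsilon)\delta_{il}\delta_{jk}\big]dL, \tag{3}$$
with $M(0)=1$ and $\langle d\mathsf B\,d\mathsf B\rangle=0$. Flux is conserved: $M^\dagger\Sigma M=\Sigma={\rm diag}(1,-1)$. The values $\varepsilon=0$ and $1$ give the Dorokhov-Mello-Pereyra-Kumar equation [14] for $\beta=1$ and $2$. The ensemble is invariant under $\mathsf B\to u\mathsf Bu^T$ for unitary $u$, so all incident waves are equivalent. To define $T_{mn}$ we place an independent, uniformly distributed unitary mode mixer at the exit.

Throughout we take $N\ge2$ and $0<\varepsilon\le\frac12$. Since $\varepsilon\propto B^2$, the field in units of the crossover field is
$$X=\sqrt{2S},\qquad S=\varepsilon(N^2-1). \tag{4}$$
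The thick-waveguide limit is $N\to\infty$ at fixed $X$ and $L$.

To define eigenmodes, add $i\omega\Sigma M\,dL$ to Eq. (3). Close a waveguide of length $L_0\ge2$ by two mirrors, whose reflection matrices are multiples of unity with independent uniform phases. Let $\omega_j$ be the eigenfrequencies and $\psi_j$ the eigenmodes, with $\int|\psi_j|^2dL=1$. For $0\le L_1\le L_2\le L_0$ put
$$p_k=\frac\pi N\Big\langle\sum_{0\le\omega_j\le1}|\psi_j(L_1)|^k\,|\psi_j(L_2)|^k\Big\rangle. \tag{5}$$
Thus $p_1$ is the amplitude correlator and $p_2$ the density correlator. The prediction of Ref. [8] is a tail of $p_2$ with decay rate $\frac14$.

**Theorem 1.** *For every $a>0$ the limit $\kappa(a)=-\lim_{L\to\infty}L^{-1}\ln\langle T^a\rangle$ exists, and it is the same for $T_n$ and $T_{mn}$. For $a\ge\frac12$ it has a constant value $\kappa$. The product $p_1e^{\kappa(L_2-L_1)}$ is bounded above and below by positive constants, and $p_2e^{\kappa'(L_2-L_1)}$ is bounded above for every $\kappa'<\kappa$. These constants may depend on $N$, $\varepsilon$, and $\kappa'$, but not on $L_0,L_1,L_2$.*

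**Theorem 2.** *There is an absolute constant $C$ such that $\langle T\rangle\le Ce^{-\kappa_*L}$ for $L\ge2$ and $p_1\le Ce^{-\kappa_*(L_2-L_1)}$, where*
$$\kappa_*=\max\Big\{\frac14+\frac1{C(1+S)},\ \frac12-C\sqrt S\Big\}. \tag{6}$$

Because $C$ is independent of $N$, these bounds survive if the thick-waveguide limit is taken before $L\to\infty$.

**Theorem 3.** *As $X\to0$, uniformly in $N\ge2$,*
$$\kappa=\frac12-\frac{X^2\ln^2X}{48}\Big[1+O\Big(\frac{\ln|\ln X|}{|\ln X|}\Big)\Big], \tag{7}$$
*and for each fixed $a\in(0,\frac12)$,*
$$\frac{\kappa(a)}{2a(1-a)}=1-\frac43\,\frac{\Gamma(1+a)\,\Gamma(\frac12-a)^2}{\Gamma(1-a)\,\Gamma(\frac12+a)^2}\Big(\frac X8\Big)^{1+2a}\big[1+O(1/N)+o(1)\big]. \tag{8}$$

The first step is to reduce all decay rates to one eigenvalue problem, which will prove Theorem 1. Close the entrance by a unitary reflector $R_0$, choose a unit vector $v_0$, and set
$$\begin{pmatrix}U\\V\end{pmatrix}=M\begin{pmatrix}R_0\\1\end{pmatrix},\qquad R=UV^{-1},\qquad v=(V^\dagger)^{-1}v_0,\qquad I=|v|^2. \tag{9}$$
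By flux conservation $R$ is unitary, and $I$ is the power transmitted from a source at the reflector:
$$I=|t(1-R_0r)^{-1}R_0v_0|^2. \tag{10}$$
Here $r$ is the reflection matrix of the open waveguide. With $\gamma=R^\dagger d\mathsf B$, the Stratonovich equations are
$$dR=R(\gamma-\gamma^\dagger),\qquad dv=-\gamma v. \tag{11}$$

The anti-Hermitian part of $\gamma$ moves $R$ in any direction, and the Hermitian part moves the ray $[v]$ in any direction at fixed $R$. Hence $(R,[v])$ is an elliptic diffusion on a compact connected manifold. By the Krein-Rutman theorem, the positive semigroup $\phi\mapsto\langle I^a\phi(R,[v])\rangle$ has a simple leading eigenvalue $e^{-\mu(a)L}$ and a positive eigenfunction. It also has a unique normalized positive eigenmeasure, whose averages we denote by $\langle\cdots\rangle_a$. The function $\mu$ is analytic, and
$$\langle I^a\rangle\asymp e^{-\mu(a)L} \tag{12}$$
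at fixed $N,\varepsilon,a$, uniformly in $R_0$ and $v_0$.

This eigenvalue problem has a symmetry. Consider the circle of reflectors $R_0^\alpha=R_0[1+(e^{i\alpha}-1)v_0v_0^\dagger]$, with images $R^\alpha,v^\alpha$ under Eq. (9). Flux conservation gives
$$R^\dagger R^\alpha=1+(e^{i\alpha}-1)\,v\,v^{\alpha\dagger}. \tag{13}$$
Unitarity forces $v^\alpha\parallel v$. The circle is therefore mapped onto the corresponding circle through $(R,[v])$. The new angle obeys $|\sin(\alpha'/2)|=|v||v^\alpha||\sin(\alpha/2)|$, and the same identity for neighboring points gives $|d\alpha'/d\alpha|=|v^\alpha|^2$.

For $0<a<\frac12$, let $\mathcal C\phi$ be the normalized average of $\phi$ over the circle with weight $|\sin(\alpha/2)|^{-2a}$. This is a Knapp-Stein operator [15]. Changing variables from $\alpha'$ to $\alpha$ shows that it intertwines the semigroups for $a$ and $1-a$. Consequently
$$\mu(1-a)=\mu(a),\qquad\langle\phi\rangle_{1-a}=\langle\mathcal C\phi\rangle_a, \tag{14}$$
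and in particular $\mu'(\frac12)=0$.

To return to the open waveguide we average over a phase, as in the fractional-moment method [16]. Put $R_0=\xi$ in Eq. (10), with $|\xi|=1$, and let $v_0$ be mode $n$. By subharmonicity the phase average of $I^a$ is at least $T_n^a$. For $a<\frac12$ it is at most $C_{N,a}T^a$. This follows from Kolmogorov's inequality: if $f$ is holomorphic in the disk and ${\rm Re}\,f\ge0$, the phase average of $|f|^{2a}$ is at most $|f(0)|^{2a}/\cos\pi a$. We apply it to the quadratic form of $(1-\xi r)^{-1}$ and polarize.

At fixed $N$ the moments of $T$ and $T_n$ are comparable, and those of $T_{mn}$ are proportional to those of $T_n$. Thus $\kappa(a)=\mu(a)$ for $a<\frac12$. The function $L^{-1}\ln\langle(T/N)^a\rangle$ is convex and non-increasing in $a$. On $(0,\frac12)$ it converges to $-\mu$, whose slope vanishes at $\frac12$. It therefore converges to $-\mu(\frac12)$ for all $a\ge\frac12$.

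For the eigenmodes, cut the closed waveguide at $L_2$, and let $R$ and $R'$ be the reflection matrices of the left and right parts. Let $e^{i\varphi_k(\omega)}$ and $c_k$ be the eigenvalues and orthonormal eigenvectors of $R'R$. At each $\omega$ they are almost surely non-degenerate. Each $c_k$ generates a solution $\psi$ on both sides of the cut. Integrating $d(\psi^\dagger\Sigma\,\partial_\omega\psi)=i|\psi|^2dL$ on each side gives
$$\partial_\omega\varphi_k=2\,|\psi(L_2)|^{-2}\int|\psi|^2dL.$$

Now multiply the left mirror and the noise to the left of $L_2$ by $e^{i\alpha}$. This preserves the ensemble, leaves $V$ unchanged, and multiplies $R$ by $e^{i\alpha}$. Eigenfrequencies occur where $\varphi_k+\alpha\in2\pi\mathbb Z$, so the average over $\alpha$ turns $\sum_j$ into $\sum_k\int d\omega\,\partial_\omega\varphi_k/2\pi$. We obtain
$$p_1=\int_0^1d\omega\,\Big\langle\frac1N\sum_k|Kc_k|\Big\rangle,\qquad K=V(L_1)V(L_2)^{-1}. \tag{15}$$
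The frequency is removed from $K$, up to a phase, by $d\mathsf B\to e^{-2i\omega L}d\mathsf B$. The matrix $K^\dagger$ propagates $v$ from $L_1$ to $L_2$.

For any matrix $K$ and a uniformly distributed unit vector $v_0$, the variable $|K^\dagger v_0|^2$ has mean ${\rm tr}\,KK^\dagger/N$, and its second moment is at most twice the squared mean. Hölder's inequality gives
$$({\rm tr}\,KK^\dagger/N)^{1/2}\le\sqrt2\,\langle|K^\dagger v_0|\rangle_{v_0}. \tag{16}$$
Since $\|K\|\le\sum_k|Kc_k|\le(N\,{\rm tr}\,KK^\dagger)^{1/2}$, it follows that
$$N^{-1}\langle I^{1/2}\rangle\le p_1\le\sqrt2\,\langle I^{1/2}\rangle, \tag{17}$$
with $I$ evolved from $L_1$ to $L_2$. This proves the claim for $p_1$.

The same phase average bounds $\langle\sum_j|\psi_j(L)|^{k}\rangle$ for every $k\ge2$, uniformly in $L$ and $L_0$. Indeed, $|\psi(L)|^2/\int|\psi|^2$ is at most the largest squared norm of a transfer matrix within an adjacent unit interval, and this has all moments. Hence every $p_k$ with $k\ge2$ is bounded. Hölder interpolation between $p_1$ and $p_k$, with $k$ large, gives the claim for $p_2$ and completes the proof of Theorem 1.

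The next step is to compute the generator on variables that measure the violation of reciprocity. Define
$$\theta=R^\dagger R^T,\qquad\Omega=\tfrac12(R-R^T),\qquad Y=\Omega^\dagger\Omega=\tfrac14(2-\theta-\theta^\dagger),$$
and, with $v$ normalized to unit length,
$$z={\rm tr}\,Y,\quad w=v^\dagger Yv,\quad c=v^\dagger\theta v,\quad x=|v^TRv|^2,\quad y=1-x. \tag{18}$$
From here on, the constants in $O(\cdot)$ and $\lesssim$ depend at most on $a$. Generators are evaluated at $I=1$.

The antiunitary map $Jf=R^\dagger\bar f$ has $J^2=\theta$. Put $e=Jv$ and $e'=J^{-1}v$, so that $v^\dagger\phi(Y)e=v^\dagger\phi(Y)e'$ for real $\phi$. Choose the phase of $v$ such that $v^\dagger e=\sqrt x$. The components $e_\perp,e'_\perp$ orthogonal to $v$ have squared length $y$, and $e_\perp^\dagger e'_\perp=c-x$. Hence $|c-x|\le y$, where ${\rm Re}\,c=1-2w$. Since $\Omega$ is antisymmetric, the non-zero eigenvalues of $Y$ come in pairs. These facts give
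$$w\le\|Y\|\le z/2,\qquad w\le y,\qquad({\rm Im}\,c)^2\le4wy. \tag{19}$$
Moreover, for $\phi=\phi(Y)\ge0$,
$$0\le v^\dagger\phi v-{\rm Re}\,v^\dagger\phi e=\tfrac12(v-e)^\dagger\phi\,(v-e)\le\|\phi\|\,y. \tag{20}$$

Let $\mathcal L$ be the generator of Eq. (11), and let $[f,g]$ be the covariation of $f$ and $g$ per unit length. Both are linear in $\varepsilon$. We write $\mathcal L=(1-\varepsilon)\mathcal L_1+\varepsilon\mathcal L_2$, and similarly for other operators, the subscript being $\beta$. Equation (3) implies the contraction rule
$$\big\langle(f^\dagger\gamma g)\,\overline{(f'^\dagger\gamma g')}\big\rangle/dL=(f^\dagger f')(g'^\dagger g)+(1-\varepsilon)(f^\dagger Jg')\big((J^{-1}f')^\dagger g\big). \tag{21}$$
The Itô equations for $R$ and $W=Rvv^\dagger$ are
$$dR=d\mathsf B-R\,d\mathsf B^\dagger R-(N+1-\varepsilon)R\,dL,$$
$$dW=-W\,d\mathsf B^\dagger R-R\,d\mathsf B^\dagger W-(N+1-\varepsilon)W\,dL. \tag{22}$$
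We apply them to ${\rm tr}\,R^\dagger W=I$, ${\rm tr}\,R^\dagger R^T=N-2z$, ${\rm tr}\,W^\dagger R^T=Ic$, and ${\rm tr}\,W^\dagger W^T=I^2x$. With $\langle d\mathsf B\,Z\,d\bar{\mathsf B}\rangle=[Z^T+(1-\varepsilon){\rm tr}\,Z]dL$ we find
$$\mathcal LI=0,\qquad\mathcal L_2z=N(N-1)-2Nz,\qquad\mathcal L_2(Iw)=N-1-2Nw,$$
$$\mathcal L_1(I^2x)=2+2|c|^2-4xz,\qquad\mathcal L_2(I^2x)=2-2(N-1)x. \tag{23}$$

The noise term of $dI$ is $-2{\rm Re}\,v^\dagger\gamma v$, and that of $dx$ is $-2\sqrt x\,{\rm Re}(e'^\dagger_\perp\gamma v+v^\dagger\gamma e_\perp)$. Equation (21) then yields
$$[I,I]=2+2(1-\varepsilon)x,\qquad[I,x]_1=4x(y-2w),\qquad[x,x]_2=4xy,$$
$$[x,x]_1=4xy+4x\big\{|c-x|^2-xy+4xw-4\sqrt x\,{\rm Re}\,v^\dagger Ye\big\}. \tag{24}$$
For any function $\phi(R,[v])$ one has $[I,\phi]_2=0$, because $\gamma=vv^\dagger$ moves neither $R$ nor $[v]$. Also $[z,z]\lesssim z$ and $[w,w]\lesssim w$, because the noise terms of $\Omega$ and $\Omega v$ are bounded linear images of $\gamma$.

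Introduce the operators
$$\mathcal A\phi=\mathcal L\phi+a[I,\phi],\qquad\mathcal G=\mathcal A+(1-\varepsilon)a(1-a)\,y.$$
Then $\mathcal L(I^a\phi)=I^a\{\mathcal G-(2-\varepsilon)a(1-a)\}\phi$. The eigenvalue problem takes the form
$$\mu(a)=(2-\varepsilon)a(1-a)-\delta,\qquad\langle\mathcal G\phi\rangle_a=\delta\langle\phi\rangle_a. \tag{25}$$
The choice $\phi=1$ gives $\delta=(1-\varepsilon)a(1-a)\langle y\rangle_a$, which is non-negative for $0<a<1$. From Eqs. (23) and (24),
$$\mathcal A_1x=2+2|c|^2-4xz-2x(1+x)-4(2-a)x(y-2w),\qquad\mathcal A_2x=2-2Nx. \tag{26}$$
With Eqs. (19) and (20) these formulas become
$$\mathcal A_1y=y[2-4a-(6-4a)y]+4z-8(1-a)w+O(yz),$$
$$[y,y]_1=8xy^2+O(yz). \tag{27}$$

The remaining formulas are best derived for a resolvent. For $\zeta>0$ let
$$G=(1+\zeta Y)^{-1},\quad g=1-G,\quad s={\rm tr}\,g,\quad D=-\ln\det G,$$
$$q=v^\dagger Gv,\qquad g_j=v^\dagger Gg^jv/q,$$
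where $v$ is not normalized in $q$. We claim that
$$\begin{aligned}
&\mathcal L_1D=-2s-2s^2(1+1/\zeta),&&[D,D]_1=16\,{\rm tr}\,g^2(1-Y),\\
&\mathcal L_1q=2q[-s+(2s+1+2s/\zeta)g_1],&&[D,q]_1=8v^\dagger G(1-2g)g(1-Y)v,\\
&[q,q]_1=4q^2[(1-g_1)^2+g_1^2]+O(qy).
\end{aligned} \tag{28}$$

To derive this, note that $V^T\Omega V$ is conserved when $d\mathsf B$ is symmetric. Restart the evolution with $V=1$, and put $Q=V^\dagger V$ and $H=Q+\zeta\Omega^\dagger(Q^T)^{-1}\Omega$, with $\Omega$ and $v$ frozen at their initial values. Then $D=\ln\det H-\ln\det Q$ and $q=v^\dagger H^{-1}v$. Their Itô differentials follow from
$$dQ=\gamma+\gamma^\dagger+2(N+1)dL,\qquad dH=\Xi+\Xi^\dagger+2(N+1)dL,$$
where $\Xi=\gamma+k\gamma k$ and $k=\frac12\sqrt\zeta\,(1-\theta^\dagger)$. Note that $kk^\dagger=\zeta Y$, $k^2=-\zeta Y\theta^\dagger$, and $k+k^\dagger=2\sqrt\zeta\,Y$.

Both $\gamma\phi(\theta)\gamma^\dagger$ and $\g^{\vphantom\dagger}\!\gamma^\dagger\phi(\theta)\gamma$ average to $[{\rm tr}\,\phi(\theta)+\phi(\theta^\dagger)]dL$, and $\theta$ has the same spectrum as $\theta^\dagger$. Therefore
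$$\langle\Xi G\Xi^\dagger\rangle=\langle\Xi^\dagger G\Xi\rangle=[N+1-s+(s+1)\zeta Y+2sY]\,dL.$$
Expanding $\ln\det$ and the inverse to second order gives the two drifts in Eq. (28).

The noise term of $dD$ is $-2{\rm Re\,tr}\,\gamma g(1+\theta^\dagger)$, and $Rg(1+\theta)$ is a symmetric matrix. Covariation with $D$ is thus differentiation along $\gamma=-2g(1+\theta)$. The noise term of $dq$ is $-2{\rm Re}\,f^\dagger\Xi f$, with $f=Gv$. This gives $[D,D]_1$ and $[D,q]_1$. Finally $f^\dagger kGe\propto v^\dagger G^2(e-e')=0$, so Eq. (21) gives
$$\tfrac12[q,q]_1=q^2(1-g_1)^2+q^2g_1^2+|v^\dagger G^2e|^2+|v^\dagger Gge|^2+2{\rm Re}(f^\dagger kf)^2. \tag{29}$$
The last line of Eq. (28) follows from Eq. (20) and $|f^\dagger kf|^2=|f^\dagger kG(v-e)|^2\le2qy$.

Now expand in $\zeta$, using $D=\zeta z+\dots$ and $q=I-\zeta Iw+\dots$. Covariation with $z$ is differentiation along $\gamma=-2Y(1+\theta)$, and Eq. (29) gives $[I,w]_1=4w+O(yz)$. The result is
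$$\begin{aligned}
&\mathcal A_1z=-2z-2z^2+8a\,v^\dagger Y(1-Y)v,\qquad[z,z]_1=16\,{\rm tr}\,Y^2(1-Y),\\
&\mathcal A_1w=2z-(6-4a)w+O(yz),\qquad[z,w]_1=8v^\dagger(3Y-w)Y(1-Y)v.
\end{aligned} \tag{30}$$

We now come to the estimate that rules out a second scale. It shows that strongly non-reciprocal reflection matrices are rare even when weighted by $I^a$. Let $0<a\le\frac12$ and, for $\sigma>0$, let $h_\sigma(z)=2\sigma(\sqrt{1+z/\sigma}-1)$. Then $\pi_0=-zh_\sigma''/h_\sigma'$ lies in $[0,\frac12]$.

Let $Y_1$ be the eigenvalue of $Y$ that maximizes $Y(1-Y)$. By the pairing of eigenvalues, $Y_1\le z/2$ and $[z,z]_1\ge32Y_1^2(1-Y_1)$. The inequality
$$4Y_1-16\pi_0Y_1^2/z\le(2-3\pi_0)z$$
holds at $\pi_0=0$ and at $\pi_0=\frac12$, hence in between. Equation (30) then gives $\mathcal A_1h_\sigma\le3z^2h_\sigma''-2z^2h_\sigma'$. Also $\varepsilon\mathcal A_2h_\sigma\le S$.

The remaining term of $\mathcal Gh_\sigma$ is at most $(1-\varepsilon)yh_\sigma/4$. For $z>\sigma$ we have $yh_\sigma/4\le zh_\sigma'/2$, while $3z^2|h_\sigma''|\ge3zh'_\sigma/4$. For $z\le\sigma$ we have $yh_\sigma/4\le z^2/4\sigma+\sigma y^2/16$, while $3z^2|h_\sigma''|\ge z^2/2\sigma$. Therefore
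$$\mathcal Gh_\sigma\le S+\sigma y^2-\frac1C\Big[\frac{z^2}\sigma\,1_{z\le\sigma}+\sqrt\sigma\,(\sqrt z+z)\,1_{z>\sigma}\Big]. \tag{31}$$

Since $\langle\mathcal Gh_\sigma\rangle_a\ge0$, the square bracket has average $O(S+\sigma\langle y^2\rangle_a)$. Put
$$b=a+\tfrac12,\qquad\Lambda=\ln(1/S).$$
For $S\le z\le\sigma$ we have $z^j\lesssim\int_S^{2\sigma}z^21_{z\le\sigma'}\,\sigma'^{\,j-3}d\sigma'$, with $j=1$ or $j=b$. Thus for $S\le\sigma\le\frac12$,
$$\langle z\rangle_a\lesssim S\Lambda+S/\sqrt\sigma+\sqrt\sigma\,\langle y^2\rangle_a,$$
$$\langle z^b\rangle_a\lesssim S^b+S/\sqrt\sigma+\sqrt\sigma\,\langle y^2\rangle_a\qquad(a<\tfrac12). \tag{32}$$

We also need a regularized version of $y$. For $S\le1$ let
$$\tilde z=\frac{z+S}{1+z+S},\qquad\tilde y=y+x\tilde z,$$
so that $0<\tilde z\le\tilde y\le1$. Equations (27) and (30) give $[z,z]\lesssim z(z+S)$ and $[y,y]\lesssim y(y+z+S)$. By the Cauchy-Schwarz inequality, $[y,\tilde z]=O(\tilde y\tilde z)$. It follows that
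$$\mathcal A\tilde y=\tilde y[2-4a-(6-4a)\tilde y]+O(\tilde z),\qquad[\tilde y,\tilde y]=8\tilde y^2(1-\tilde y)+O(\tilde y\tilde z). \tag{33}$$
For $a=\frac12$ the terms linear in $w$ cancel, and the first error term is $2\tilde z+O(S+\tilde y\tilde z)$. In general,
$$\mathcal G\phi(\tilde y)=(\mathcal H\phi)(\tilde y)+O\big(\tilde z\,(|\phi|+|\phi'|+\tilde y|\phi''|)\big), \tag{34}$$
with the hypergeometric operator
$$\mathcal H=4y^{1+b}\,\partial_y\,y^{1-b}(1-y)\,\partial_y+a(1-a)y,$$
$$\mathcal Hy^j=4j(j-b)y^j-(2j-a)(2j+1-a)y^{j+1}. \tag{35}$$

Theorem 2 follows from two trial functions for $a=\frac12$. For $S\le1$, Eqs. (34) and (31) give
$$\mathcal G\sqrt{\tilde y}\le-\sqrt{\tilde y}+C\sqrt{\tilde z},\qquad\mathcal Gh_S/\sqrt S\le C\sqrt S-\sqrt z/C.$$
Hence $F_1=1+\sqrt{\tilde y}+C'h_S/\sqrt S$, with $C'$ large, satisfies $\mathcal GF_1\le C''\sqrt S\,F_1$.

For arbitrary $S$ take $F_2=1-\eta x+\eta z/(1+S)$, with $\eta\le\frac12$. Equations (26) and (30) give $\mathcal Ax\ge2-Cx(1+S+z)$ and $\mathcal Az\le S-z^2$. Thus, with a constant $C_1\ge1$,
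$$\mathcal AF_2\le\eta\Big[-1-\frac{z^2}{2(1+S)}+C_1(1+S)x\Big].$$
The choice $1/\eta=16C_1(1+S)$ gives $\mathcal AF_2-\frac14(1-\varepsilon)xF_2\le-\frac12\eta F_2$.

For a suitable constant in Eq. (6), one of the two processes $e^{\kappa_*L}I^{1/2}F_i$ is therefore a supermartingale. Since $\frac12\le F_i\lesssim1+z/(1+S)$,
$$\langle I^{1/2}\rangle\lesssim\Big(1+\frac{z(R_0)}{1+S}\Big)e^{-\kappa_*L}. \tag{36}$$
Starting from a mirror, where $z=0$, the inequality $\mathcal Lz^2\le C(1+S)^2-z^2$ gives $\langle z^2\rangle\lesssim(1+S)^2$ at every length. With Eq. (17) this proves the bound on $p_1$.

For the open waveguide, $T=N-{\rm tr}\,R^\dagger R$, where $R$ solves Eq. (22) with $R(0)=0$. The drift of $T$ is
$$-T^2-(1-\varepsilon)\,{\rm tr}\,(1-R^\dagger R)^T(1-RR^\dagger)\le-T^2.$$
Adding a unit length thus reduces the conditional mean of $T$ to at most $T/(1+T)\le\min(1,\sqrt T)$.

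Cut the waveguide at length $1$. Let $u$ be the wave transmitted by the first part alone from mode $n$. Let $R_1(\xi)$ be the reflection matrix of that part when its entrance is closed by a scalar reflector $\xi$. With $t_2,r_2$ describing the second part,
$$T_n=|t_2(1-R_1(0)r_2)^{-1}u|^2.$$
By subharmonicity, $\sqrt{T_n}$ can only increase if we replace $R_1(0)$ by $R_1(\xi)$ at fixed $u$ and average over $|\xi|=1$. Equation (36), the Cauchy-Schwarz inequality, and $\langle N|u|^2\rangle\le1$ then give $\langle\sqrt{NT_n}\rangle\lesssim e^{-\kappa_*L}$ for $L\ge1$. By Eq. (16) the same holds for $\langle\sqrt T\rangle$. Adding one more unit of length proves Theorem 2.

We turn to Theorem 3, and assume that $S$ is small. The solution of $\mathcal HF=0$ that is regular at $y=1$ is
$$F(y)\propto{}_2F_1\big(-\tfrac a2,\tfrac{1-a}2;1;1-y\big)=\int_0^{2\pi}\frac{d\alpha}{2\pi}\big(1+\sqrt{1-y}\,\cos\alpha\big)^a.$$
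We normalize it by $F(0)=1$. For $a<\frac12$ the connection formula gives
$$F=1+Ay^b+O(y),\qquad A=\frac{a\,\Gamma(1-b)\,\Gamma(1+a)}{4^b\,b\,\Gamma(b)\,\Gamma(1-a)}, \tag{37}$$
and the expansion may be differentiated. For $a=\frac12$ one has instead $F'=\frac1{16}\ln(1/y)+O(1)$ and $yF''=O(1)$.

Consider first $a=\frac12$. We have $\mathcal Gy\le-y^2+O(z+S)$ and $\mathcal Gz\le S-z^2+yz/4$, and both left-hand sides have non-negative average. Together with Eq. (32), for a small fixed $\sigma$, this gives
$$\langle z+z^2+y^2\rangle_a\lesssim S\Lambda,\qquad\delta\lesssim\sqrt{S\Lambda}. \tag{38}$$
Insert $F(\tilde y)$ in Eq. (25) and use the refined form of Eq. (33):
$$\delta\,\langle F(\tilde y)\rangle_a=\tfrac18\langle\tilde z\ln(1/\tilde y)\rangle_a+O(S\Lambda).$$
Here $\langle F(\tilde y)\rangle_a=1+O((S\Lambda)^{1/4})$ and $0\le\tilde z\ln(\tilde y/\tilde z)\le\tilde z\ln\Lambda+y/\Lambda$. Writing $\lambda(z)=\ln(1/\tilde z)$, we obtain
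$$\delta\,[1+O(1/\Lambda)]=\tfrac18\langle z\lambda\rangle_a+O(S\Lambda\ln\Lambda). \tag{39}$$

To evaluate $\langle z\lambda\rangle_a$, put $\Delta=z-2w\ge0$ and $\rho=S+z^2+yz$. Since $2w^2\le{\rm tr}\,Y^2\le z^2/2$ and $w^2\le v^\dagger Y^2v\le zw/2$, Eqs. (23) and (30) give
$$\begin{aligned}
&\mathcal Az=-2\Delta+O(\rho),\qquad\mathcal G\Delta=-6\Delta+O(\rho),\\
&\mathcal G(z+w)=S+O(z^2+yz+Sz),\\
&[z,z]=8z^2+O(z\Delta+z\rho),\qquad[z,w]=4z^2+O(z\Delta+z\rho).
\end{aligned}$$
Furthermore $z^2\lambda'=-z+O(\rho)$ and $z^3\lambda''=z+O(\rho)$, while $z\lambda'$ and $z^2\lambda''$ are bounded. The product rule yields
$$\mathcal G(\Delta\lambda)=-6\Delta\lambda+O(\rho\lambda+\rho+z),$$
$$\mathcal G\big((z+w)\lambda^2\big)=S\lambda^2-12z\lambda+O\big((z^2+yz+Sz)\lambda^2+(\Delta+\rho)\lambda+z\big). \tag{40}$$

Because $z\lambda^j$ is bounded for each $j\ge1$, we have $(z^2+yz)\lambda^j\lesssim z+y^2$. Averaging the first line of Eq. (40) therefore gives $\langle\Delta\lambda\rangle_a\lesssim S\Lambda$. The error term in the second line then has average $O(S\Lambda)$, and the left-hand side has average $O(\delta S\Lambda^3)=O(S)$.

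By convexity, $\langle\lambda\rangle_a\ge\lambda(\langle z\rangle_a)\ge\Lambda-O(\ln\Lambda)$, while $\lambda\le\Lambda+1$. We conclude that $12\langle z\lambda\rangle_a=S\Lambda^2+O(S\Lambda\ln\Lambda)$. Hence
$$\delta=\frac{S\Lambda^2}{96}+O(S\Lambda\ln\Lambda), \tag{41}$$
which is Eq. (7).

It remains to treat $a<\frac12$. Equations (25), (34), and (37) give $\langle y\rangle_a\lesssim\delta\lesssim\langle\tilde z^b\rangle_a$. We apply Eq. (32), first with a small fixed $\sigma$ and then with $\sigma\to0$ slowly, to find
$$\langle y\rangle_a+\delta\lesssim S^b,\qquad\langle z\rangle_a=o(S^b). \tag{42}$$

This determines the distribution of $y$ up to the factor $\delta$. For a polynomial $\phi$, Eqs. (25) and (34) give $\langle(\mathcal H\phi)(y)\rangle_a=\delta\,\phi(0)+o(S^b)$. Integration by parts gives $\phi(0)=\int\mathcal H\phi\,d\nu$, where
$$d\nu=\frac{F(y)\,dy}{4bA\,y^{1+b}},\qquad0<y<1.$$
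By Eq. (35), every polynomial that vanishes at $0$ has the form $\mathcal H\phi$. For any smooth $h$ with $h(0)=0$, uniform approximation of $h(y)/y$ therefore gives
$$\langle h(y)\rangle_a=\delta\int h\,d\nu+o(S^b). \tag{43}$$

The factor $\delta$ is fixed by computing one such average in a second way, by means of the symmetry (14). Let $a'=1-a$ and $\vartheta=\zeta\partial_\zeta$. For unit $v$ and $\zeta\ge1$ define
$$\Phi=e^{-D/2}q^{a'},\qquad P(\zeta)=\langle\Phi\rangle_{a'}.$$
The pairing of eigenvalues implies $e^{-D/2}\le q$, and $D\ge s$ implies that $s^je^{-D/2}$ is bounded. Itô's formula and Eq. (28) then give, for the exponent $a'$,
$$\mathcal G_1\Phi=\Phi\big[s^2+2\,{\rm tr}\,g^2+(1-2a')(s+2a'g_1)+4a'sg_1+8a'g_2-4aa'g_1^2\big]+O(y+z).$$
On the other hand,
$$\vartheta\ln\Phi=-\tfrac12s-a'g_1,\qquad\vartheta s=s-{\rm tr}\,g^2,\qquad\vartheta g_1=g_1-2g_2+g_1^2.$$
Comparison shows that, uniformly in $\zeta$,
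$$\mathcal G_1\Phi=4\vartheta(\vartheta-b)\Phi+O(y+z). \tag{44}$$

For the $\beta=2$ part an estimate suffices. By Eq. (22), $d\Omega=d\chi-N\Omega\,dL$, where the antisymmetric noise $d\chi$ obeys $\langle d\chi^\dagger d\chi\rangle=\langle d\chi\,d\chi^\dagger\rangle=(N-1)dL$. The matrix $Z=\sqrt\zeta\,\Omega G^{1/2}$ has norm at most $1$, and ${\rm tr}\,Z^\dagger Z=s$. The noise term of $\zeta G^{1/2}dY\,G^{1/2}$ is $\sqrt\zeta\,Z^\dagger d\chi\,G^{1/2}$ plus its adjoint. Its mean square per unit length is at most $2\zeta N$, with trace at most $4\zeta Ns$.

In addition, $\mathcal L_2Y=N-1-2NY$, and the unit vector $v$ has drift and quadratic variation $O(N)$. Consequently
$$\mathcal L_2D=\zeta N^2+O\big(\zeta N(1+s)\big),\qquad\mathcal L_2q=O(\zeta N),$$
$$[D,D]_2\lesssim\zeta s,\qquad[q,q]_2\lesssim\zeta Nq.$$
Hence $\mathcal L_2\Phi=-\frac12\zeta N^2\Phi+O(\zeta N)$.

Along the circle that defines $\mathcal C$, the variable $y$ is constant and $\Omega$ changes by
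$$\Omega'=\tfrac12(e^{i\alpha}-1)(W-W^T).$$
The matrix $\Omega'^\dagger\Omega'$ equals $y\sin^2(\alpha/2)$ times a projection of rank two whose range contains $v$. Equations (14) and (42) thus give $\langle y+z\rangle_{a'}\lesssim S^b$. Since $\delta$ is the same for $a$ and $a'$, Eq. (25) becomes
$$\vartheta(\vartheta-b)P-S'\zeta P=O(S^b+S\zeta/N),\qquad S'=\frac S{8(1-\varepsilon)}. \tag{45}$$

The homogeneous equation has the decaying solution
$$P_0=\frac1{\Gamma(b)}\int_0^\infty d\xi\,\xi^{b-1}e^{-\xi-S'\zeta/\xi},$$
with $-\vartheta P_0\sim(S'\zeta)^b\,\Gamma(1-b)/\Gamma(b)$ for $S'\zeta\to0$. Multiply Eq. (45) by $\zeta^{-b-1}P_0$ and integrate from $\zeta$ to $\infty$. Because $P$ and $\vartheta P$ are bounded, this gives
$$P_0\,\vartheta P-P\,\vartheta P_0=O\big(S^b+(S\zeta)^b/N\big).$$
At fixed $\zeta$, both $P$ and $P_0$ tend to $1$ as $S\to0$. Therefore
$$-\vartheta P=\frac{\Gamma(1-b)}{\Gamma(b)}\Big(\frac{S\zeta}8\Big)^b\big[1+O(\zeta^{-b}+1/N)+o(1)\big]. \tag{46}$$

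At fixed $\zeta$ the function $\vartheta\Phi$ is Lipschitz in $Y$ for the trace norm, uniformly in $N$. Replacing $\Omega+\Omega'$ by $\Omega'$ in $\mathcal C\vartheta\Phi$ therefore costs $O_\zeta(z+\sqrt{yz})$, which has average $o(S^b)$ by Eq. (42). It follows that $-\vartheta P=\langle h(y)\rangle_a+o(S^b)$. Here $h$ is the weighted circle average of $(1+a')\xi(1+\xi)^{-2-a'}$ at $\xi=\zeta y\sin^2(\alpha/2)$.

The weighted average of $|\sin(\alpha/2)|^{2b}$ is $2\Gamma(1-a)/[\sqrt\pi\,\Gamma(1-b)]$. Dominated convergence gives
$$\lim_{\zeta\to\infty}\zeta^{-b}\int h\,d\nu=\frac1{4bA}\;\frac{2\Gamma(1-a)}{\sqrt\pi\,\Gamma(1-b)}\;\frac{\Gamma(1-b)\,\Gamma(\frac52)}{\Gamma(2-a)}=\frac3{8bA(1-a)}.$$
We compare Eqs. (43) and (46), letting first $S\to0$ and then $\zeta\to\infty$. With $A$ from Eq. (37), the result is
$$\delta=\frac83\,a(1-a)\,\frac{\Gamma(1+a)\,\Gamma(1-b)^2}{\Gamma(1-a)\,\Gamma(b)^2}\Big(\frac S{32}\Big)^b\big[1+O(1/N)+o(1)\big]. \tag{47}$$
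This is Eq. (8), and Theorem 3 is proven.

In conclusion, in the isotropic model of the crossover a weak magnetic field does not produce a tail with the doubled localization length, either in the transmittances or in the eigenmodes. It shifts the decay rates continuously but non-analytically. The exponent $1+2a$ in Eq. (8) reflects the power-law tail $y^{-1-b}$ of the non-reciprocal admixture in the transmitted wave. Because the exponent depends on $a$, the rates of the fractional moments of a thick waveguide are no longer proportional to $a(1-a)$, and no choice of an effective $\beta$ in Eq. (2) reproduces them. At intermediate fields we have obtained bounds only. The exact function $\kappa(a)$ for $X\simeq1$ remains to be found.

---

[1] K. B. Efetov and A. I. Larkin, Sov. Phys. JETP **58**, 444 (1983).

[2] O. N. Dorokhov, Sov. Phys. JETP **58**, 606 (1983).

[3] Yu. B. Khavin, M. E. Gershenson, and A. L. Bogdanov, Phys. Rev. B **58**, 8009 (1998).

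[4] S. A. van Langen, P. W. Brouwer, and C. W. J. Beenakker, Phys. Rev. E **53**, R1344 (1996).

[5] J.-P. Bouchaud, J. Phys. I (France) **1**, 985 (1991).

[6] I. V. Lerner and Y. Imry, Europhys. Lett. **29**, 49 (1995).

[7] S. Kettemann and R. Mazzarello, Phys. Rev. B **65**, 085318 (2002).

[8] A. V. Kolesnikov and K. B. Efetov, Phys. Rev. Lett. **83**, 3689 (1999); arXiv:cond-mat/0005101.

[9] H. Schomerus and C. W. J. Beenakker, Phys. Rev. Lett. **84**, 3927 (2000).

[10] M. Weiss, T. Kottos, and T. Geisel, arXiv:cond-mat/0005339.

[11] A. Grabsch, arXiv:2611.34455.

[12] D. Wang and T. Wolfs, arXiv:2610.27532.

[13] B. Derrida and H. J. Hilhorst, J. Phys. A **16**, 2641 (1983). For rigorous treatments see G. Genovese, G. Giacomin, and R. L. Greenblatt, Commun. Math. Phys. **351**, 923 (2017); F. Comets, G. Giacomin, and R. L. Greenblatt, *ibid.* **369**, 171 (2019).

[14] O. N. Dorokhov, JETP Lett. **36**, 318 (1982); P. A. Mello, P. Pereyra, and N. Kumar, Ann. Phys. (N.Y.) **181**, 290 (1988).

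[15] A. W. Knapp and E. M. Stein, Ann. Math. **93**, 489 (1971).

[16] M. Aizenman and S. Molchanov, Commun. Math. Phys. **157**, 245 (1993).
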